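# Integrability of the Average Angular Velocity for Trees of Solid Links with Revolute Joints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum-based controllers need an orientation term. The natural candidate is a frame that depends only on the robot's configuration and turns with its average angular velocity. Such a frame exists exactly when a certain curvature vanishes. We determine the robots for which this happens, among all trees of solid links with at least two joints, all revolute. The joint axes must be parallel, and the robot must be a gyrostat or a balanced planar mechanism. One pair of non-parallel axes thus excludes the frame for every mass distribution and every range of joint motion. We also prove that a robot with three limbs, two of them elongated, can reach every attitude at zero angular momentum with arbitrarily small joint motions, provided that two specified pairs of axes are not parallel. Finally, under explicit structural conditions, we show that arbitrarily small disturbances cause a finite posture drift in a one-foot balancing controller that obtains its orientation term by integration.

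## I. INTRODUCTION

The center of mass gives a multi-body system a position that depends on its configuration alone, and whose velocity is proportional to the linear momentum. Balancing and walking controllers would benefit from a rotational counterpart.

Nava, Romano, Nori and Pucci [1] made this need concrete. They observed numerically that momentum-based controllers without an orientation term may have unstable zero dynamics, and they restored local stability with a term built from a Jacobian frozen at the desired posture. They pointed out as an open issue whether some rotation matrix, depending only on the configuration, has the *average angular velocity* [2] as its angular velocity. They also discussed using the true integral of the angular momentum.

Saccon, Traversaro, Nori and Nijmeijer [3] showed that this rotation matrix exists if and only if the curvature of the mechanical connection vanishes identically, and they gave one integrable planar example. Their condition can be tested on a given robot, but it does not say which robots pass the test. Angular momentum is known to be non-integrable in general [4], and approximate whole-body orientations are therefore fitted numerically [5]. Rigorous reorientation results cover free point masses [6], planar linkages [7], [8], and particular spatial models [9], [10]. To the best of our knowledge, it was not known whether a suitable mass distribution could make a spatial robot integrable.

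This paper answers that question for all trees of solid links with revolute joints, with no genericity or symmetry assumption. The proof continues the curvature to complex joint angles and sends one angle to infinity. At a particular complex value of a second angle, the leading term isolates the inertia of a single limb, whose positivity can then be used. Complex configurations at infinity also underlie the bond theory of overconstrained linkages [11], where they serve a purely kinematic purpose.

Section II recalls the model and the curvature. Section III states the classification. Section IV treats reorientation and the zero dynamics. Section V concludes, and the proofs are in the Appendix.

## II. BACKGROUND

### A. Notation

- $S(x)y=x\times y$. The matrix $1$ is the identity.
- $q\in\mathbb R^n$ collects the joint angles, and $\partial_k=\partial/\partial q_k$.
- For functions on the set of material points, $\langle f,g\rangle=\int fg\,dm$, applied componentwise to vectors. We call these numbers *pairings*.
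- Pairings, dot products and cross products are extended to complex arguments *bilinearly*.

### B. Modelling

**Assumption 1.** The robot is a tree of $n+1$ rigid links connected by $n$ revolute joints. Every link is *solid*: its mass is positive and is not contained in a plane.

Solidity means that the principal moments of inertia satisfy the strict triangle inequalities. Assumption 1 is in force throughout.

Choose a link as the base, with orientation $R_{\mathcal B}$ and body angular velocity $\omega$. Let $m$ be the total mass. Let $X(q)$ be the position of a material point relative to the center of mass $p_c$, in base coordinates. Set
$$K=\langle X,X^\top\rangle,\quad I=(\operatorname{tr}K)1-K,\quad a_k=\int X\times\partial_kX\,dm,\quad A_k=I^{-1}a_k .$$
The angular momentum and the average angular velocity are
$$H_\omega=R_{\mathcal B}\Big(I\omega+\sum a_k\dot q_k\Big),\qquad \omega_c=R_{\mathcal B}\Big(\omega+\sum A_k\dot q_k\Big).$$
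The frame $R=R_{\mathcal B}G$ has angular velocity $\omega_c$ if and only if
$$\dot G=S\Big(\sum A_k\dot q_k\Big)G. \tag{1}$$

### C. The curvature

We call $\omega_c$ *integrable* if, for $q$ in some nonempty open set, it is the angular velocity of a rotation matrix that depends only on the configuration. By [3, Prop. 4.1] and analyticity, this holds if and only if
$$F_{jk}:=\partial_jA_k-\partial_kA_j-A_j\times A_k\equiv0\quad\text{for all }j,k.$$
The condition is the same if one foot is fixed, since that foot can be taken as the base.

Put $D_k=\partial_k-S(A_k)$. The field $U=D_kX$ is *horizontal*, meaning that $\int X\times U\,dm=0$. It is the only horizontal field that differs from $\partial_kX$ by an infinitesimal rotation. The following facts are classical, see [6], [12].

**Lemma 1.** Let $\Phi_{jk}=\int D_jX\times D_kX\,dm$.

(a) $IF_{jk}=2\Phi_{jk}$.

(b) $\det(I)\,\Phi_{jk}$ is a polynomial in the pairings of the components of $X,\partial_jX,\partial_kX$.

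(c) Replacing $X$ by $\lambda QX$, with $\lambda(q)$ a nonzero scalar and $Q(q)$ a possibly complex rotation, replaces $\Phi_{jk}$ by $\lambda^2Q\Phi_{jk}$ and $F_{jk}$ by $QF_{jk}$.

*Proof.* For (a), apply $D_j$ to $\int X\times D_kX\,dm=0$, antisymmetrize, and use $[D_j,D_k]=-S(F_{jk})$. For (b), the part of $\Phi_{jk}$ quadratic in $A$ is $K(A_j\times A_k)=KI(a_j\times a_k)/\det I$. For (c), the new horizontal fields are $Q(\lambda D_kX+\partial_k\lambda\,X)$. ∎

### D. A momentum-based controller

With one foot fixed and zero desired momentum, the closed loop of [1, Lemma 2] is
$$
\begin{aligned}
\ddot q&=-M_j^{-1}\big[\Lambda^\dagger(J_bM_b^{-1}\dot H^*+\Gamma\dot q)+N_\Lambda u_0\big]+d(t),\\
\dot H^*&=-K_pH-K_i\big(m(p_c-p_c^d),\ o\big),\\
u_0&=\bar K_pN_\Lambda M_j(q-q^d)+\bar K_dN_\Lambda M_j\dot q .
\end{aligned}\tag{2}
$$
Here $M_b,M_j$ are the blocks of the block-diagonal mass matrix, and $[J_b\ J_j]$ is the contact Jacobian. The matrix $N_\Lambda$ is the orthogonal projector onto the kernel of $\Lambda=J_jM_j^{-1}$. The momentum is $H=-M_bJ_b^{-1}J_j\dot q$, the matrix $\Gamma$ collects velocity terms, and $p_c^d=p_c(q^d)$. We have added a disturbance $d$.

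The vector $o\in\mathbb R^3$ is the orientation term. In [1] it is $\sum a_k(q^d)(q_k-q_k^d)$.

## III. INTEGRABILITY OF THE AVERAGE ANGULAR VELOCITY

For $n=1$ the average angular velocity is always integrable. The remaining cases are as follows.

**Theorem 1.** Let Assumption 1 hold and let $n\ge2$. Then $\omega_c$ is integrable if and only if all joint axes are parallel to one unit vector $z$ and one of the following holds.

(i) *Balanced planar mechanism:* $I(q)z=sz$, with $s$ independent of $q$.

(ii) *Gyrostat:* $I(q)$, expressed in the frame of one of the links, is independent of $q$.

In these cases, take that link as the base, or any link in case (i). Then, for suitable constants $c_k$, a frame with angular velocity $\omega_c$ is
$$R=R_{\mathcal B}\exp\Big(S(I^{-1}z)\sum c_kq_k\Big).$$

The proof is in Appendices A–C. In particular, a humanoid satisfying Assumption 1 never has an integrable average angular velocity, since it has non-parallel joint axes. Counterweights, a different torso inertia or tighter joint limits cannot change this. The residual of the approximations in [5] therefore cannot vanish on any open set of postures.

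**Remark 1.** Some hypothesis on the links is needed. Hinge two thin rods at their common midpoint to a massless hub, with non-parallel axes. Up to rotation, the position of the mass depends only on the angle between the rods. Hence $F_{12}=0$ wherever the rods are not aligned.

## IV. REORIENTATION AND ZERO DYNAMICS

### A. Reorientation

Non-integrability alone would allow closed joint motions to rotate $G$ about a single axis only. The next result excludes this for robots of humanoid structure.

Consider a limb attached by a joint with unit axis $z_k$. Let $e_k$ be the unit vector orthogonal to the axis that points to the limb's center of mass, and let $e_k'=z_k\times e_k$. Let $E_k$ be the limb's second-moment matrix about its center of mass. The limb is *elongated* if its center of mass is off the axis and
$$e_k^\top E_ke_k\ge e_k'^\top E_ke_k' .$$

**Theorem 2.** Let Assumption 1 hold. Suppose that three joints, labelled $1,2,3$, attach three disjoint limbs to a central part. Suppose that in some configuration limbs 1 and 2 are elongated, and $z_1$ is parallel to neither $z_2$ nor $z_3$. Then any two points of a connected open set $\mathcal U\subset\mathbb R^n\times SO(3)$ are joined by a solution $(q,G)$ of (1) that stays in $\mathcal U$.

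The proof is in Appendix D. The intended example is two knees and an elbow. Beyond solidity, nothing is required of the masses of the central part and of the third limb.

In free flight with $H_\omega=0$, the product $R_{\mathcal B}G$ is constant. Such a robot can therefore reach every attitude by a closed joint motion inside any prescribed neighborhood of any posture.

### B. Zero dynamics with an integrated orientation term

Since no exact orientation exists, one may try to generate $o$ in (2) by integration. There are two natural ways of doing so, with the support foot as the base.

- **(A)** Set $\dot o=H_\omega$ and $o(0)=0$, as discussed in [1, Remark 2].
- **(B)** Integrate (1) from $G(0)=1$ and set $o=o(G)$, with $o(\cdot)$ smooth and $o(1)=0$. This follows the idea of the angular excursion [13].

Assume that $\Lambda$ has full row rank at $q^d$. Near $q^d$, the equations
$$p_c(q)=p_c^d,\qquad N_\Lambda M_j(q-q^d)=0 \tag{3}$$
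define a connected three-dimensional manifold $\mathcal E$, as shown in Appendix E.

**Theorem 3.** Let Assumption 1 and this rank condition hold. In case (A), suppose that a chain starting at the support foot contains three consecutive joints whose adjacent axes are not parallel. In case (B), assume the hypotheses of Theorem 2.

Then, for all gains, every $q^*\in\mathcal E$ and every $\delta>0$, there is a continuous disturbance of finite duration, with $\sup|d|<\delta$, that moves (2) from rest at $q^d$ to an equilibrium at $q^*$. The quantities $|H|$, $|p_c-p_c^d|$ and $|o|$ stay below $\delta$ throughout.

The displacement does not shrink with $\delta$, and it is almost invisible in the momentum task. The frozen-Jacobian law of [1] does not have this defect, because its linearization is asymptotically stable.

## V. CONCLUSIONS AND FUTURE WORKS

Among trees of solid links with at least two joints, all revolute, only balanced planar mechanisms and gyrostats with parallel axes have an integrable average angular velocity. Under the hypotheses of Theorem 3, computing the missing orientation by integration gives a controller that is not robust. This supports the use of an approximate, configuration-dependent term, as in [1] and [5].

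Prismatic joints and closed chains are not covered. Theorem 2 is only a sufficient condition, and we have not determined whether two non-parallel joints always suffice to reach every attitude.

## APPENDIX

Symbols introduced in Appendix A are used throughout. Later symbols are local to the argument that defines them.

### A. The curvature at complex infinity

**1) Coordinates.** Select two joints, or three joints as in Theorem 2, and lock the others. The robot becomes a central body, taken as the base, that carries rigid limbs. Limb $k$ has mass $m_k$, and its center of mass is at distance $\rho_k$ from its axis. If $\rho_k=0$, let $e_k$ be any unit vector fixed in the limb and orthogonal to $z_k$.

Let $r_k,g_k$ be the coordinates of a point of limb $k$ along $e_k,e_k'$, measured from the axis and extended by zero off the limb. Put
$$f_k=r_k-m_k\rho_k/m,\quad Z_k=f_k+ig_k,\quad \varepsilon_k=e_k(0)-ie_k'(0),\quad w_k=e^{iq_k}.$$
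Then, with $C$ independent of the angles,
$$X=C+\sum_k(e_kf_k+e_k'g_k)=C+\tfrac12\sum_k\big(w_k\varepsilon_kZ_k+w_k^{-1}\bar\varepsilon_k\bar Z_k\big).$$
The components of $C$ and the functions $f_k,g_k$ are linearly independent. This follows from solidity, by restricting a linear relation first to the central body and then to each limb.

The function $g_k$ vanishes off limb $k$ and has zero mean. Hence it is orthogonal to $f_l,g_l$ for $l\ne k$, and
$$\langle C,g_k\rangle\parallel z_k,\qquad n_k:=\langle X,g_k\rangle=E_ke_k' .$$
The vector $n_k$ is nonzero and fixed in the limb. Thus $n_k\cdot n_k$ is a positive constant, also for complex $q_k$.

Write $J_k=\langle Z_k,\bar Z_k\rangle$, $p_k=\langle Z_k,Z_k\rangle$ and $\chi=\langle f_1,f_2\rangle$. Then
$$\chi=-\frac{m_1m_2\rho_1\rho_2}{m},\qquad \operatorname{Re}p_k=e_k^\top E_ke_k-e_k'^\top E_ke_k'+m_k\Big(1-\frac{m_k}{m}\Big)\rho_k^2 . \tag{4}$$

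Abbreviate $\varepsilon=\varepsilon_1$, $w=w_1$, $Z=Z_1$, $p=p_1$. For a vector $v$, use the components
$$(v_+,v_-,v_0)=(\bar\varepsilon\cdot v,\ \varepsilon\cdot v,\ z_1\cdot v),\qquad v\cdot v=v_+v_-+v_0^2 .$$
Let $x=X-e_1f_1-e_1'g_1$ have components $(Y,W,h)$. It does not depend on $w$, and
$$X=(Y+wZ,\ W+\bar Z/w,\ h).$$
An infinitesimal rotation of $X$ has the form
$$(\lambda X_++2\gamma X_0,\ -\lambda X_-+2\beta X_0,\ -\beta X_+-\gamma X_-). \tag{5}$$
A field $U$ is horizontal when $\langle X_a,U_b\rangle=\langle X_b,U_a\rangle$ for all $a,b\in\{+,-,0\}$. For horizontal $U,V$, put $\Phi^{ab}=\langle U_a,V_b\rangle-\langle U_b,V_a\rangle$. The numbers $\Phi^{0+},\Phi^{0-},\Phi^{+-}$ are nonzero constant multiples of the three components of $\int U\times V\,dm$.

**2) Leading terms.** Let a prime denote the derivative with respect to a second angle $q_k$. Define
$$\sigma=\langle Z,W\rangle,\qquad P=p\langle W,W\rangle-\sigma^2,$$
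$$B=p\langle W,h\rangle-\sigma\langle Z,h\rangle,\qquad N=\langle x,\ \sigma W'-\sigma'W\rangle\in\mathbb C^3 .$$
Put $w=t^{-2}$. A complex rotation about $z_1$ and multiplication by $t$ turn $X$ into
$$\hat X=(Z+t^2Y,\ W+t^2\bar Z,\ th).$$
Its inertia $\hat I$ has a determinant that is even in $t$, and $\det\hat I(0)=-\sigma P/4$.

**Lemma 2.** (a) Suppose $\sigma P\neq0$ and put $\gamma=B/P$. For $U=D_t\hat X$ and $V=D_k\hat X$,
$$\sigma\Phi^{0-}=N_0-\gamma N_-+O(t^2),\qquad \sigma\Phi^{+-}=2t(N_++\gamma N_0)+O(t^3),\qquad \Phi^{0+}=O(t^2).$$

(b) If $F_{1k}\equiv0$, then, with no condition on $\sigma P$,
$$PN_0=BN_-,\qquad PN_+=-BN_0 . \tag{6}$$
Consequently $P\,(N\cdot N)=B\,(N\cdot N)=0$.

*Proof.* (a) The fields $U,V$ are holomorphic at $t=0$. The change $t\mapsto-t$ acts on $\hat X$ as a reflection. Hence $U_\pm,V_0$ are odd in $t$, and $U_0,V_\pm$ are even. By (5),
$$U_0=h-\beta Z-\gamma W+O(t^2),\qquad U_+=t(2Y+2\gamma h+\lambda_1Z)+O(t^3)$$
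for some numbers $\beta,\gamma,\lambda_1$. Horizontality says that $U_0(0)$ is orthogonal to $Z$ and $W$, which gives $\gamma=B/P$.

Likewise $V(0)=(\lambda Z,\ W'-\lambda W,\ 0)$ with $\lambda=\sigma'/2\sigma$. Subtracting $\lambda\hat X$ from $V$ does not change $\Phi$, and it leaves
$$\big(O(t^2),\ W'-\sigma'W/\sigma+O(t^2),\ O(t)\big).$$
The function $W'-\sigma'W/\sigma$ is orthogonal to $Z$, and (a) follows.

(b) By (a), the constant coefficient of $\det(\hat I)\Phi^{0-}$ is $-(PN_0-BN_-)/4$. The coefficient of $t$ in $\det(\hat I)\Phi^{+-}$ is $-(PN_++BN_0)/2$. Only bilinearity was used, so the pairings may be regarded as independent variables. By Lemma 1(b) these are polynomial identities, and they remain true when $\sigma P=0$. ∎

**3) Two special angles.** Suppose $z_k\not\parallel z_1$, so that $\nu:=\varepsilon\cdot z_k\neq0$. Since $(\varepsilon\cdot\varepsilon_k)(\varepsilon\cdot\bar\varepsilon_k)=-\nu^2$, there is a complex angle $q^\circ$ with
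$$\delta:=\varepsilon\cdot e_k=i\nu\cos(q_k-q^\circ).$$
We have $W'=\delta'f_k-\delta g_k$. At $q^\circ$ and $q^\circ+\pi$, both $\delta'$ and $\sigma'$ vanish. Hence
$$N=\mp i\nu\sigma\,n_k\qquad\text{at }q_k=q^\circ,\ q^\circ+\pi. \tag{7}$$

### B. Proof of Theorem 1: non-parallel axes

Keep two joints with $z_1\not\parallel z_2$, and suppose $F_{12}\equiv0$. We derive a contradiction.

Call joint $k$ a *rotor* if $\chi=0$, $p_k=0$ and $\langle C,Z_k\rangle=0$. Then $I,a_1,a_2$ do not depend on $q_k$, and $a_k=J_kz_k$. Each joint has its own function $\sigma$. For joint 1 it is
$$\sigma=\varepsilon\cdot\langle C,f_1\rangle+\chi\delta. \tag{8}$$

**1) Unbalanced case: $\sigma\not\equiv0$ for some joint, say joint 1.** By (8), $\sigma$ is nonzero at one of the two special angles. There $N\cdot N\neq0$ by (7). Lemma 2 gives $P\equiv B\equiv0$, and in particular $p\neq0$.

Set $[f,g]=\langle f,g\rangle-\langle f,Z\rangle\langle g,Z\rangle/p$. The equations $P=B=0$ say that
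$$[x,x^\top]\,\varepsilon\in\mathbb C\varepsilon\quad\text{for all }w_2. \tag{9}$$
The coefficients of $w_2^{\pm2}$ give $p_1p_2=p_1\bar p_2=\chi^2$.

With $v=[C,Z_2]$, the coefficient of $w_2$ gives $\varepsilon_2(\varepsilon\cdot v)+v(\varepsilon\cdot\varepsilon_2)\in\mathbb C\varepsilon$. Its dot product with $\varepsilon$ yields $\varepsilon\cdot v=0$, and then $v\in\mathbb C\varepsilon$. In the same way $[C,\bar Z_2]\in\mathbb C\varepsilon$. The only real vector in $\mathbb C\varepsilon$ is zero, so
$$\langle C,g_2\rangle=0,\qquad \langle C,f_2\rangle-(\chi/p)\langle C,Z\rangle\in\mathbb C\varepsilon. \tag{10}$$

*Suppose $\chi=0$.* Then joint 2 is a rotor, and $F_{12}=0$ reads $\partial_1A_2=A_1\times A_2$. So $A_2\cdot A_2$ is constant.

Let $(v_+,v_-,v_0)$ be the components of $z_2$, where $v_-\ne0$. In the rotated frame,
$$A_2=J_2\,t\,\hat I^{-1}\hat v,\qquad \hat v=(t^2v_+,\ v_-,\ tv_0).$$
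At $t=0$ one has $\operatorname{adj}(\hat I)\hat v=\frac12\sigma v_-(p,\sigma,0)$, whose square $\sigma^3pv_-^2/4$ is nonzero. Since $P=0$, also $\det\hat I=O(t^2)$. Hence $A_2\cdot A_2$ has a pole at $t=0$, a contradiction.

*Suppose $\chi\neq0$.* Then $p_1,p_2$ are real and nonzero. The preceding conclusions also hold with the joints exchanged, so $\langle C,g_1\rangle=0$. Put $c_k=\langle C,f_k\rangle$. By (10), $c_2=\chi c_1/p_1$. Define
$$\alpha_k=\langle g_k,g_k\rangle>0,\qquad \mu=1/p_1,\qquad y=c_1+p_1e_1+\chi e_2 .$$
Expanding the pairings gives
$$K=K_c+\mu yy^\top,\qquad \langle\partial_kX,X^\top\rangle=\mu\,\partial_ky\,y^\top+\alpha_kS(z_k),\qquad \langle\partial_1X,\partial_2X^\top\rangle=\mu\,\partial_1y\,\partial_2y^\top,$$
where
$$K_c=\langle C,C^\top\rangle-c_1c_1^\top/p_1+\sum_k\alpha_k(1-z_kz_k^\top).$$
This constant matrix is unchanged when the joints are exchanged. Since $[x,x^\top]=K_c-\alpha_1(1-z_1z_1^\top)$, relation (9) makes $K_c$ axisymmetric about $z_1$. It is likewise axisymmetric about $z_2$, so $K_c=\vartheta1$. Then $Iy=2\vartheta y$, whence $\vartheta>0$, and $\det I=2\vartheta(2\vartheta+\mu\,y\cdot y)^2$.

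Put $u_k=D_ky$. The equations $IA_k=a_k$ and the definition of $\Phi_{12}$ become
$$\vartheta A_k-\alpha_kz_k=\tfrac\mu2\,y\times u_k,$$
$$\vartheta\Phi_{12}=\vartheta\mu\,u_1\times u_2+(\vartheta A_1-\alpha_1z_1)\times(\vartheta A_2-\alpha_2z_2)-\alpha_1\alpha_2\,z_1\times z_2 .$$
Therefore $y\cdot\Phi_{12}=0$ reads
$$\tfrac\mu4(4\vartheta+\mu\,y\cdot y)\det(y,u_1,u_2)=\alpha_1\alpha_2\;y\cdot(z_1\times z_2).$$
Multiply by $(\det I)^2$ to clear denominators. Modulo $4\vartheta+\mu\,y\cdot y$, the factor $\det I$ is a nonzero constant. Hence $4\vartheta+\mu\,y\cdot y$ divides $y\cdot(z_1\times z_2)$ in $\mathbb C[w_1^{\pm1},w_2^{\pm1}]$.

The first of these polynomials contains $w_1w_2$ and $(w_1w_2)^{-1}$, so its extreme total degrees differ by 4. The second is nonzero, and its extreme total degrees differ by at most 2. This is impossible.

**2) Balanced case: $\sigma\equiv0$ for both joints.** By (8), $\chi=0$ and $\langle C,Z_k\rangle\parallel z_k$. Each $a_k$ is then a vector fixed in limb $k$.

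If both joints are rotors, $A_1,A_2$ are constant and $F_{12}=-A_1\times A_2\neq0$. So assume that joint 1 is not a rotor. Put
$$b=\langle Z,h\rangle,\quad \kappa=pJ_1+b^2,\quad r=\langle W,W\rangle,\quad c=\langle W,h\rangle,\quad s=\langle Y,W\rangle .$$
The numbers $b,\kappa$ are constant, and $Z,\bar Z$ are orthogonal to $Y,W,Y',W',h'$.

*Suppose $\kappa=0$.* Then $b\neq0$. Write $z=z_1$ and $J=J_1$. The vector $a:=a_1=(-bw,-\bar b/w,J)$ sweeps a nondegenerate circular cone about $z$. The condition $\kappa=0$ says that $L=I-aa^\top/J$ does not depend on $q_1$. The matrix $L$ is positive definite, being a Schur complement of the kinetic energy matrix.

Put $y=L^{-1}a_2$. Then $A_1=\theta L^{-1}a$ for a scalar $\theta>0$, and $A_2=y-(a\cdot y)A_1/J$. Also
$$IF_{12}=-(\partial_1I)A_2+(\partial_2I)A_1-I(A_1\times A_2).$$
Modulo multiples of $a$, the right side equals
$$\theta\big(\Xi a-(a\cdot y)\,\partial_1a/J\big),\qquad \Xi=(LS(y)+\partial_2L)L^{-1}.$$
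Let $\Xi_0=S(y)(1-\varrho zz^\top)$, with $\varrho=1+|b|^2/J^2$. One has
$$J\,\Xi_0a=y\times(\partial_1a\times a)=(a\cdot y)\,\partial_1a-(\partial_1a\cdot y)\,a .$$
So every vector of the cone is an eigenvector of $\Xi-\Xi_0$, a matrix that does not depend on $q_1$. It follows that $\Xi-\Xi_0=\lambda1$, that is,
$$\partial_2L+LS(y)-S(y)L-\lambda L=-\varrho\,(y\times z)(Lz)^\top. \tag{11}$$

The left side is symmetric, so $y\times z$ is a multiple of $Lz$. Since $z\cdot Lz>0$, it is zero. Thus $y=\eta z$ and $a_2=\eta Lz$, with $\eta\ne0$. Applying (11) to $z$ shows that $\partial_2a_2-\eta z\times a_2$ is parallel to $a_2$. This vector equals $(z_2-\eta z)\times a_2$, so it vanishes.

Hence $a_2$ stays in the plane of $z_1,z_2$ while rotating about $z_2$. This forces $a_2=J_2z_2$, and then $z_1\times z_2=0$, a contradiction.

*Suppose $\kappa\neq0$.* We compute the leading term as $w\to\infty$ in the base frame. Write $\beta/w$ for $\beta$ in (5). The horizontal fields along $w\partial_w$ and $\partial_2$ are
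$$
\begin{aligned}
U_+&=(1+\lambda)wZ+\lambda Y+2\gamma h, & V_+&=Y'+\tilde\lambda(Y+wZ)+2\tilde\gamma h,\\
U_-&=-\lambda W+\big(2\beta h-(1+\lambda)\bar Z\big)/w, & V_-&=W'-\tilde\lambda W+(2\tilde\beta h-\tilde\lambda\bar Z)/w,\\
U_0&=-\beta Z-\gamma W+O(1/w), & V_0&=h'-\tilde\beta Z-\tilde\gamma W+O(1/w).
\end{aligned}
$$
Put $\Delta=\kappa r+p(sr+c^2)$, so that $\det I=-\Delta w^2/4+O(w)$. Assume for the moment that $pr\Delta\neq0$. The horizontality equations then have an invertible limit, and the limits of the coefficients satisfy
$$\beta p=-(1+\lambda)b,\qquad \gamma r=\lambda c,\qquad (1+\lambda)J_1-\beta b+\lambda s+\gamma c=0,$$
$$\tilde\beta p=-\tilde\lambda b,\qquad \tilde\gamma r=\langle W,h'\rangle-\langle h,W'\rangle+\tilde\lambda c .$$
Hence $\lambda=-\kappa r/\Delta$, and substitution gives
$$\Phi^{0-}\to\lambda\big(\langle h,W'\rangle-c\langle W,W'\rangle/r\big),\qquad \Phi^{+-}\to\lambda\big(s'+2c\langle W,h'\rangle/r\big).$$
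The coefficients of $w^2$ in $\det(I)\Phi^{0-}$ and $\det(I)\Phi^{+-}$ are therefore $\kappa/4$ times the left sides of
$$r\langle h,W'\rangle-c\langle W,W'\rangle=0,\qquad rs'+2c\langle W,h'\rangle=0. \tag{12}$$
As in Lemma 2, polynomiality removes the restriction $pr\Delta\ne0$. So (12) holds.

The left side of the first equation is linear in $h$ and vanishes for $h=W$. We may therefore replace $h$ by $\xi\cdot x$, where $\xi=\varepsilon\times z_2\in\operatorname{span}(\varepsilon,z_1)$. Now $\xi\cdot x=\xi\cdot C+W'$, and $\xi\cdot C$ is orthogonal to $f_2,g_2$. So, for some constant $c_0$,
$$\langle W,W\rangle\langle W',W'\rangle-\langle W,W'\rangle^2=c_0\langle W,W'\rangle .$$

Take $q_2=q^\circ+\phi$ with $\phi$ real. Then $W/(i\nu)=W_0+v$, where $W_0$ is independent of $\phi$ and $v=f_2\cos\phi-g_2\sin\phi$ is real. Because $\langle C,v\rangle\parallel z_2$, we have $\langle W_0,v\rangle=i\ell$ for a real first harmonic $\ell(\phi)$. Put $Q=\langle v,v\rangle$ and $\tilde Q=\langle v',v'\rangle>0$. With constants $r_0,c_1$, the equation becomes
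$$(r_0+2i\ell+Q)\tilde Q-(i\ell'+Q'/2)^2=c_1(i\ell'+Q'/2).$$
Its odd part under $\phi\mapsto\phi+\pi$ is $2\ell\tilde Q=(Q'+c_1)\ell'$. Thus $\ell$ vanishes at its extrema, and $\ell\equiv0$.

The Gram determinant $Q\tilde Q-Q'^2/4$ is a positive constant. At both extrema of $Q$ it equals $-r_0\tilde Q$. Since $Q+\tilde Q$ is constant, $Q$ is constant. So $\langle C,Z_2\rangle=0$ and $p_2=0$, and joint 2 is a rotor.

For a rotor, $s'=\langle W,W'\rangle=0$ and
$$\langle h,W'\rangle=-\langle W,h'\rangle=\tfrac12J_2\,\varepsilon\cdot(z_2\times z_1)\neq0 .$$
Then (12) gives $r=c=0$.

Now take limb 1 as the base. In its frame $I$ is constant, $a_1=-sz_1$, and $a_2=J_2z_2(q_1)$ with $\partial_1z_2=-z_1\times z_2$. The equation $F_{12}=0$ becomes
$$(sI^2-\det I)(z_1\times z_2)=0\quad\text{for all }q_1 .$$
Hence $I=\operatorname{diag}(\tau,\tau,s+J_1)$ with $s\tau^2=(s+J_1)\tau^2$. This contradicts $J_1>0$.

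All cases are excluded. Integrability therefore forces all joint axes to be parallel.

### C. Proof of Theorem 1: parallel axes

Let all axes be parallel to $z$, and let $\theta_k$ be the angle of body $k$ about $z$. There are fixed functions $Z_k,h$ such that $X_0=h$ and $X_+=\sum\zeta_k$, with $\zeta_k=e^{i\theta_k}Z_k$. Put
$$M_{kl}=\langle Z_k,\bar Z_l\rangle,\quad T_{kl}=\langle Z_k,Z_l\rangle,\quad b_k=\langle Z_k,h\rangle,\quad \beta_k=e^{i\theta_k}b_k,\quad b=\sum\beta_k,$$
$$s=\langle X_+,\bar X_+\rangle,\quad \eta=\langle h,h\rangle,\quad \tau=\tfrac s2+\eta,\quad \Pi=\tfrac12\langle X_+,X_+\rangle,\quad \mu_k=\operatorname{Re}\langle\zeta_k,\bar X_+\rangle .$$
A velocity field is specified by real spin rates $\varphi_k$ and a complex transverse angular velocity $\Omega$:
$$U_+=i\Big(\sum\varphi_k\zeta_k-\Omega h\Big),\qquad U_0=\operatorname{Im}(\bar\Omega X_+).$$
Its angular momentum has components
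$$H_+=\tau\Omega-\Pi\bar\Omega-\beta\cdot\varphi,\qquad H_0=\mu\cdot\varphi-\operatorname{Re}(\bar b\Omega). \tag{13}$$

**1) Sufficiency.** Label the base $0$ and set $\theta_0=0$. In cases (i) and (ii), $s$ and $b$ are constant. Hence $M$ is diagonal and $b_k=0$ for $k\neq0$. By (13), $a_k=M_{kk}z$ in the coordinates $\theta_k$. The vector $I^{-1}z$ is constant in both cases, and (1) integrates to the stated formula.

**2) Necessity for three bodies.** Here $Z_0=C_+$, and $Z_1,Z_2$ are as in Appendix A. The independence and orthogonality relations established there give
$$|T_{kk}|<M_{kk},\qquad |T_{kl}|=|M_{kl}|\quad(k\neq l). \tag{14}$$
From now on the three bodies play symmetric roles.

Let $\nu_0=\operatorname{Im}\langle\bar\zeta_1,\zeta_2\rangle$, and define $\nu_1,\nu_2$ cyclically. For $v\in\mathbb C^3$ put $\nu^v=\operatorname{Re}v\times\operatorname{Im}v$. Let $\Delta=\tau^2-|\Pi|^2>0$.

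By (13), a horizontal field has $\Omega=(\tau\beta+\Pi\bar\beta)\cdot\varphi/\Delta$, and $\varphi$ ranges over the vectors orthogonal to
$$\tilde\mu=\mu-\operatorname{Re}\big(\bar b(\tau\beta+\Pi\bar\beta)\big)/\Delta .$$
For two horizontal fields, the equation $H_+=0$ gives
$$\operatorname{Im}\langle\bar U_+,\tilde U_+\rangle=\nu\cdot(\varphi\times\tilde\varphi)-(s+\eta)\operatorname{Im}(\bar\Omega\tilde\Omega)=\Big(\nu-\frac{s+\eta}{\Delta}\nu^\beta\Big)\cdot(\varphi\times\tilde\varphi).$$
This is the $z$ component of $\Phi$. Since $\beta\cdot\nu^\beta=0$, integrability implies
$$\Delta\,\mu\cdot\nu-\operatorname{Re}\big(\bar b(\tau\beta+\Pi\bar\beta)\big)\cdot\nu=(s+\eta)\,\mu\cdot\nu^\beta . \tag{15}$$
Call a pair $k\neq l$ *coupled* if $M_{kl}\ne0$.

*At least two coupled pairs.* Fix $k$, and let $j,l$ be the other indices. The proof of Lemma 2 applies with $Z=Z_k$ and $Y=Z_j+uZ_l$, where $u=e^{i(\theta_l-\theta_j)}$. Then
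$$\sigma W'-\sigma'W=-iV/u,\qquad V=M_{kj}\bar Z_l-M_{kl}\bar Z_j\neq0 .$$
Up to the factor $-i/u$,
$$N=\big(\langle Z_j,V\rangle+u\langle Z_l,V\rangle,\ \ \langle\bar Z_j,V\rangle+\langle\bar Z_l,V\rangle/u,\ \ \langle h,V\rangle\big).$$
Since $\langle\bar V,V\rangle>0$, we have $N_+\not\equiv0$.

Suppose $P\not\equiv0$. By (6), $N_0\neq0$, and $N_+N_-=-N_0^2$ is a nonzero constant. After exchanging $j,l$ if necessary, $\langle Z_l,V\rangle=\langle\bar Z_l,V\rangle=0$. By (14),
$$|M_{kj}|M_{ll}=|M_{kl}M_{lj}|=|M_{kj}||T_{ll}| .$$
Hence $M_{kj}=0$ and $M_{kl}M_{lj}=0$, which leaves at most one coupled pair. So $P\equiv0$ for each $k$, that is,
$$T_{kk}\bar T_{ll}=M_{kl}^2,\qquad T_{kk}\bar T_{jl}=M_{kj}M_{kl} .$$

In particular all $T_{kk}$ are nonzero. Choose square roots $v_k$ of $T_{kk}$. Their signs can be arranged so that $M_{kl}=\epsilon v_k\bar v_l$ for all $k\ne l$, with a common $\epsilon=\pm1$. Replacing $v$ by $iv$ if $\epsilon=-1$, we get
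$$T=\epsilon vv^\top,\qquad M=\operatorname{diag}(d_k)+\epsilon v\bar v^\top,$$
with $d_k>0$ by (14).

Next, (6) gives $BN_0=0$. The vanishing of either factor implies $M_{kj}\bar b_l=M_{kl}\bar b_j$. So $b_k=cv_k$ for one constant $c$.

Absorb $e^{i\theta_k}$ into $v_k$, and put $y=\sum v_k$, $d=\sum d_k$ and $\tau_c=d/2+\eta$. Then
$$\nu=\epsilon\nu^v,\qquad \nu^\beta=|c|^2\nu^v,\qquad \beta\cdot\nu=0,\qquad \mu\cdot\nu^v=\sum d_k\nu^v_k\not\equiv0 .$$
Equation (15) reduces to
$$\epsilon\tau_c\big(\tau_c+\epsilon|y|^2\big)=|c|^2\big(d+\eta+\epsilon|y|^2\big).$$
Since $|y|^2$ is not constant, $\tau_c=d+\eta$. This contradicts $d>0$.

*Exactly one coupled pair, say $(1,2)$.* Choose the origins of the angles so that $\sigma:=M_{12}>0$, and take $\theta_1=-\theta_2=\phi/2$. With $s_0=\operatorname{tr}M$ and $\Pi_0=T_{00}/2$,
$$s=s_0+2\sigma\cos\phi,\qquad \Pi=\Pi_0e^{2i\theta_0}+\tilde\Pi,\qquad \tilde\Pi=T_{12}+\tfrac12\big(T_{11}e^{i\phi}+T_{22}e^{-i\phi}\big)\not\equiv0 .$$
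Also $\nu=(\nu_0,0,0)$ and $\mu_0=M_{00}$. The coefficient of $e^{2i\theta_0}$ in (15) gives $b_0^2=-2M_{00}\Pi_0$. The mean of (15) over $\theta_0$ then gives
$$\nu_0\big[(\tau-|\Pi_0|)^2-|\tilde\Pi|^2\big]=(s+\eta)\,\nu_0^\beta .$$
Both $\nu_0$ and $\nu_0^\beta$ are first harmonics in $\phi$, and the second vanishes where the first does. So the bracket equals $c\,(s+\eta)$ for a constant $c$.

Put $\tilde\tau=s_0/2+\eta-|\Pi_0|$ and $\varpi=(|T_{11}|+|T_{22}|)/2$. By (14), $\varpi+|\Pi_0|<s_0/2$. The second harmonic of the bracket must vanish, so $T_{11}\bar T_{22}=\sigma^2$. Its mean is then $\tilde\tau^2-\varpi^2$. Its coefficient of $\cos\phi$ is
$$2\sigma\tilde\tau-\operatorname{Re}\big(\bar T_{12}(T_{11}+T_{22})\big)\ge2\sigma(\tilde\tau-\varpi).$$
Hence $c\ge\tilde\tau-\varpi>0$ and $\tilde\tau^2-\varpi^2=c(s_0+\eta)$. It follows that $\tilde\tau+\varpi\ge s_0+\eta$, so $\varpi\ge s_0/2$. This is a contradiction.

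*No coupled pair.* Now $M$ and $T$ are diagonal, and (15) reads $\sum M_{kk}\nu^\beta_k=0$. The three terms are different harmonics, so at most one $b_k$ is nonzero.

Suppose $b_0\neq0$, and take body 0 as the base. By (13), $A_k=M_{kk}y$ with $y=I^{-1}z$, and $y_-\neq0$ because $b\ne0$. The condition $F_{12}=0$ gives $(M_{22}\partial_1I-M_{11}\partial_2I)y=0$. Since only $\Pi$ varies, this means
$$\big(M_{22}T_{11}e^{2i\theta_1}-M_{11}T_{22}e^{2i\theta_2}\big)y_-=0 .$$
So $T_{11}=T_{22}=0$. We have proved the following for three bodies.

> (∗) $M$ and $T$ are diagonal, $b_kb_l=0$ for $k\ne l$, and $b_kT_{ll}=0$ for $k\neq l$.

**3) Necessity for any $n$.** Given links $k\ne l$, keep free one joint that separates them and one further joint. The coefficients of the resulting three bodies are sums over their links, such as $\sum M_{k'l'}e^{i(\theta_{k'}-\theta_{l'})}$ and $\sum b_{k'}e^{i\theta_{k'}}$.

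Property (∗) holds for all values of the locked angles. A product of trigonometric polynomials vanishes identically only if one factor does. Hence (∗) holds for the links themselves.

If all $b_k$ vanish, we are in case (i). If $b_k\ne0$, then $s,\eta,\Pi,b$ are constant in the frame of link $k$, and we are in case (ii). ∎

### D. Proof of Theorem 2

Lock all joints except $1,2,3$ in the given configuration. We claim that $F_{13}\times D_1F_{13}\not\equiv0$. Suppose otherwise, and use Lemma 2(a) with $k=3$.

Where $\sigma P\neq0$, the vectors $F_{t3}$ and $D_tF_{t3}$ are then parallel at $t=0$. There $\hat X=(Z,W,0)$ and $D_t\hat X=(0,0,U_0)$, with $U_0$ orthogonal to $Z$ and $W$. So the covariant derivative of $\hat I$ in $t$ vanishes. By Lemma 1(a), $\Phi$ and $D_t\Phi$ are parallel at $t=0$.

At $t=0$ we have $\Phi^{+-}=0$ and, by (5),
$$(D_t\Phi)^{+-}=\partial_t\Phi^{+-}+2\gamma\Phi^{0-}+2\beta\Phi^{+0}.$$
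Lemma 2(a) therefore gives
$$(N_0-\gamma N_-)\,(N_++2\gamma N_0-\gamma^2N_-)=0. \tag{16}$$

By (4) and elongation, $\chi\neq0$ and $|p_1p_2|>\chi^2$, because $(m-m_1)(m-m_2)>m_1m_2$. Fix $q_3=q^\circ$ and let $w_2$ vary. As $w_2\to\infty$,
$$\sigma\sim\tfrac12\chi(\varepsilon\cdot\varepsilon_2)w_2,\qquad P\sim\tfrac14(p_1p_2-\chi^2)(\varepsilon\cdot\varepsilon_2)^2w_2^2,\qquad \gamma\to\frac{z_1\cdot\varepsilon_2}{\varepsilon\cdot\varepsilon_2}.$$
In particular $\sigma P\not\equiv0$. Similarly, $\gamma\to(z_1\cdot\bar\varepsilon_2)/(\varepsilon\cdot\bar\varepsilon_2)$ as $w_2\to0$.

By (7), we may replace $N$ in (16) by $n_3(q^\circ)$, which does not depend on $w_2$. The result is a nonzero polynomial in $\gamma$, because $n_3\cdot n_3\neq0$. So the rational function $\gamma(w_2)$ is constant.

The two limits then show that the nonzero vector $z_1-\gamma\varepsilon$ is orthogonal to $\varepsilon_2$ and $\bar\varepsilon_2$, hence parallel to $z_2$. It is also orthogonal to $\varepsilon$, whereas $\varepsilon\cdot z_2\ne0$. This contradiction proves the claim.

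Let $\mathcal X_k$ be the vector field of (1) that corresponds to $\dot q_k$. Its brackets are
$$[\mathcal X_j,\mathcal X_k]=S(F_{jk})G,\qquad [\mathcal X_k,S(u)G]=S(D_ku)G,\qquad [S(u)G,S(v)G]=-S(u\times v)G .$$
So these fields are bracket generating over some real posture. Every point can be steered to that posture. For analytic vector fields, the rank of the generated Lie algebra is constant along orbits [14]. Hence the fields are bracket generating everywhere, and the Chow–Rashevskii theorem [14] applies in $\mathcal U$. A change of base link only multiplies $G$ by a rotation depending on $q$, so the conclusion holds for any base. ∎

### E. Proof of Theorem 3

**1) The manifold $\mathcal E$.** Near $q^d$, the projector $N_\Lambda$ has rank $n-6$, so (3) amounts to $n-3$ smooth equations. Since $J_j=\Lambda M_j$, the map $x\mapsto(J_jx,N_\Lambda M_jx)$ is a bijection onto $\mathbb R^6\times\ker\Lambda$. The differential of $mp_c$ consists of three rows of $-M_bJ_b^{-1}J_j$. So the equations are independent at $q^d$. Each point of $\mathcal E$, with $\dot q=0$ and $o=0$, is an equilibrium of (2) for $d=0$.

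**2) The integrator is bracket generating.** In case (B) this was proved in Appendix D. In case (A) the system is $\dot o=\sum a_k\dot q_k$. If the rank condition fails at some point, analyticity gives a vector $e\neq0$ with
$$\partial_j(e\cdot a_k)\equiv\partial_k(e\cdot a_j)\quad\text{for all }j,k.$$
The mean of $a_k$ over $q_k$ is $J_kz_k$, where $J_k>0$ depends only on the joints beyond $k$. Averaging over $q_k$ gives $\partial_j(e\cdot z_k)=0$ for each joint $j$ between the foot and joint $k$.

Take for $k$ the last of the three joints in the hypothesis. As the first two turn, $z_k$ sweeps a set with nonempty interior in the sphere. The function $e\cdot z_k$ cannot be constant on it, a contradiction.

**3) The disturbance.** Join $q^d$ to $q^*$ by a path in $\mathcal E$, and lift it with $o=0$ in case (A) or $G=1$ in case (B). By continuity, there are a connected open neighborhood $\mathcal U$ of the lifted path and a bound on $|\dot q|$ within which:

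- the undisturbed right side of (2) has norm below $\delta/3$;
- $|H|$, $|p_c-p_c^d|$ and $|o|$ are below $\delta$.

By the Chow–Rashevskii theorem, a piecewise smooth trajectory of the integrator joins the two endpoints inside $\mathcal U$. The integrator is invariant under reparametrization of time. Traverse this trajectory smoothly, coming to rest at its corners and ends, and slowly enough that the speed bound holds and $|\ddot q|<\delta/3$. Define $d(t)$ by (2) along this motion, and set it to zero afterwards. Then $\sup|d|<\delta$, and the motion is the resulting closed-loop solution. ∎
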